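# Learning Monotone Term Decision Lists by Merging Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guijarro, Lavín and Raghavan stated that, for constant $k$, monotone decision lists with at most $k$ terms can be learned exactly and properly from $n^{O(k)}$ membership queries in time $n^{O(k^3)}$. We give a simpler proof: sort the variables into at most $2^k$ classes that the queries cannot tell apart, and try every list built from whole classes. For constant $k$ this takes time $O(n^{2k+1})$, with a hidden constant doubly exponential in $k$. A second short argument gives time $2^{O(k^3)}n^{O(k)}$ with absolute constants, so the theorem also holds when $k$ grows with $n$. We also give a 5-term target on which the algorithm in the conference version of their paper fails.

## 1 Introduction

A decision list, in the sense of Rivest [Riv87], evaluates an assignment by finding the first term it satisfies and returning the bit attached to that term. Guijarro, Lavín and Raghavan [GLR97] considered lists whose terms are monotone but arbitrarily long. Their main theorem (Theorem 7 there) says that, for constant $k$, such lists with at most $k$ terms are properly learnable from $n^{O(k)}$ non-adaptive membership queries in time $n^{O(k^3)}$.

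The query bound is easy, since the assignments with at most $2k$ zeroes determine the target. The difficulty is to find a $k$-term list that fits the answers. The approach of [GLR97] analyzes an irredundant list, assigns to each variable of a term a later term that validates it, and combines the resulting justifying assignments into $n^{O(k^2)}$ candidate nodes. The extended version [GLR01] announces the same bounds in its abstract. Its text was not available to us, so our comments on the proof concern [GLR97] only.

Our proof needs no irredundancy, justifying assignments or candidate nodes. A variable affects the list only through the set of terms containing it, so there are at most $2^k$ kinds of variable. Variables that the queries cannot distinguish may be placed in the same terms. For constant $k$, this leaves a constant number of lists to try. The running time drops to $O(n^{2k+1})$, and the $n^{\Omega(k)}$ query lower bound of [GLR97] shows that this exponent is optimal up to a constant factor.

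The query set and the final consistency test are taken from [GLR97], and we reprove the fact on which they rest. Merging indistinguishable objects before an exhaustive search is a standard device for covering graphs by cliques and bicliques [GGHN08, FMPS09]. Brand, Ganian and Simonov [BGS23] likewise reduce to few variables and then search, in a parameterized form of $k$-term DNF learning. The point here is that membership queries reveal which variables of a monotone list can be merged.

Section 2 fixes notation. Sections 3 and 4 contain the whole proof of the theorem for constant $k$, which is the setting of [GLR97]. Section 5 removes the assumption that $k$ is constant, and Section 6 gives the counterexample to the earlier algorithm.

## 2 Definitions

Let $V$ be a set of $n\ge 2$ variables. We identify an assignment with the set $Z\subseteq V$ of variables that it sets to **zero**, and write $A_l$ for the family of all such sets of size at most $l$. A monotone *term* is identified with its set of variables $t\subseteq V$, which may be empty. Thus $Z$ satisfies $t$ if $Z\cap t=\emptyset$. Otherwise we say that $Z$ *meets* $t$.

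A *$k$-term monotone decision list*, or *$k$-term list* for short, is a sequence of *nodes*
$$L=\langle t_1,b_1\rangle,\dots,\langle t_m,b_m\rangle,\langle t_{m+1},b_{m+1}\rangle ,$$
where $m\le k$, the $t_i$ are terms, the $b_i$ are bits, and the last node is the *default*, with $t_{m+1}=\emptyset$. An assignment $Z$ *reaches* node $i$ if $t_i$ is the first term it satisfies, and then $L(Z)=b_i$. In particular, $L(Z)$ depends only on which of $t_1,\dots,t_m$ the set $Z$ meets.

Throughout, $f$ is the target function, computed by some $k$-term list. A *membership query* returns $f(Z)$ for a chosen $Z$. An *exact and proper* learner must output a $k$-term list that computes $f$. It is *non-adaptive* if its queries do not depend on $f$. One query suffices when $k=0$, so we assume $k\ge1$.

Two variables $u$ and $v$ are *twins* if
$$f(Z\cup\{u\})=f(Z\cup\{v\})\qquad\text{for every } Z\in A_{2k-1},$$
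where $Z$ is allowed to contain $u$ or $v$. This is an equivalence relation, and it is determined by the values of $f$ on $A_{2k}$. We call its classes *twin classes*.

## 3 Two Properties of Monotone Decision Lists

The first property lets us test a hypothesis. It is Property 3 of [GLR97], with essentially the same argument.

**Property 1** *Two $k$-term lists that agree on $A_{2k}$ agree everywhere.*

**Proof**

The two lists have at most $2k$ non-default terms between them. Given $Z$, keep one element of $Z$ from each of these terms that $Z$ meets. The resulting subset lies in $A_{2k}$ and meets the same terms as $Z$. Each list therefore has the same value on $Z$ as on this subset, where the two lists agree. □

The second property tells us where to look for a hypothesis.

**Property 2** *There are at most $2^k$ twin classes, and $f$ is computed by a $k$-term list in which every term is a union of twin classes.*

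**Proof**

Let $L$ be a $k$-term list for $f$. If $u$ and $v$ belong to exactly the same terms of $L$, then $Z\cup\{u\}$ and $Z\cup\{v\}$ always meet the same terms, so $u$ and $v$ are twins. Hence there are at most $2^k$ classes.

Choose a representative of each class, and let $r(v)$ be the representative of the class of $v$. Form a list $M$ from $L$ by replacing each term $t$ with $r^{-1}(t)$, which is a union of classes. A set $Z$ meets $r^{-1}(t)$ exactly when $r(Z)$ meets $t$. Therefore $M(Z)=f(r(Z))$.

Now let $Z\in A_{2k}$, and replace its elements by their representatives one at a time. Each step passes from $Y\cup\{v\}$ to $Y\cup\{r(v)\}$ for some $Y\in A_{2k-1}$, so by the definition of twins it preserves the value of $f$. Thus $M(Z)=f(r(Z))=f(Z)$ on $A_{2k}$. By Property 1, $M$ computes $f$. □

## 4 Learning with a Constant Number of Terms

The two properties give the following algorithm.

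**Algorithm Merge_and_search**

1. Query $f$ on all of $A_{2k}$.
2. Use the answers to sort the variables into twin classes.
3. Try every $k$-term list whose terms are unions of twin classes, and output the first that agrees with the answers.

**Correctness:** Some list passes the test in Step 3 by Property 2. Any list that passes computes $f$ by Property 1.

**Query Complexity:** The queries form the fixed set $A_{2k}$, of size at most $(n+1)^{2k}$.

**Time Complexity:** Making a query, looking up a stored answer, or evaluating a list takes time $O(kn)$. In Step 2 we compare each variable with one member of each class found so far, using $O(2^k n|A_{2k-1}|)$ lookups in all. In Step 3 there are at most $2^{2^k}$ possible terms, and hence $2^{O(k2^k)}$ lists. Each list is evaluated on at most $|A_{2k}|$ assignments. The total time is $2^{O(k2^k)}n^{2k+1}$.

We have proved the theorem of [GLR97], with a smaller exponent in the running time.

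**Theorem 3** *For every constant $k$, the class of $k$-term monotone decision lists is exactly and properly learnable from at most $(n+1)^{2k}$ non-adaptive membership queries in time $O(n^{2k+1})$.*

## 5 Learning with a Growing Number of Terms

The constant hidden in Theorem 3 is doubly exponential in $k$. For completeness, we show that the bound $n^{O(k^3)}$ also holds uniformly in $k$. The idea of assembling each term from at most $k$ sets comes from Property 6 of [GLR97]. Unlike the sets used there, ours depend on the preceding terms of the list.

Let $P$ be a sequence of terms and $b$ a bit. Call $Z$ an *exception* for $(P,b)$ if $Z$ meets every term of $P$ and $f(Z)\ne b$. Define
$$D_{P,b}(Z)=\{v\in V : Z\cup\{v\}\text{ is an exception for }(P,b)\}.$$
Fix a $k$-term list $L$ for $f$, written as in Section 2, that minimizes $\sum_i|t_i|$. Observe that $D_{P,b}(Z)$ depends only on which terms of $P$ and of $L$ the set $Z$ meets.

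**Lemma 4** *Let $i\le m$, $P=(t_1,\dots,t_{i-1})$ and $b=b_i$. Then $t_i$ is a union of at most $k$ sets $D_{P,b}(Z)$ with $Z\in A_k$.*

**Proof**

For $i<j\le m+1$, put $Z_j=V\setminus(t_i\cup t_j)$. We claim that $t_i=\bigcup_j D_{P,b}(Z_j)$.

Every exception meets $t_i$, since otherwise it would reach node $i$ and have value $b$. As $Z_j$ does not meet $t_i$, it follows that $D_{P,b}(Z_j)\subseteq t_i$.

Conversely, let $v\in t_i$. By the choice of $L$, deleting $v$ from $t_i$ changes the value of the list on some $Y$. Then $Y\cap t_i=\{v\}$, and in $L$ the set $Y$ reaches a node $j>i$ with $b_j\ne b$. In particular $Y\cap t_j=\emptyset$, so
$$Y\subseteq Z_j\cup\{v\}\subseteq V\setminus t_j .$$
Hence $Z_j\cup\{v\}$ also reaches node $j$, and is an exception. This proves the claim.

Finally, shrink each of the at most $k$ sets $Z_j$ by keeping one element from each term of $L$ that it meets. The result lies in $A_k$, and $D_{P,b}(Z_j)$ is unchanged. □

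**Theorem 5** *For all $k\ge1$ and $n\ge2$, the class of $k$-term monotone decision lists is exactly and properly learnable from at most $(n+1)^{2k}$ non-adaptive membership queries in time $2^{O(k^3)}n^{O(k)}\le n^{O(k^3)}$, where the implied constants are absolute.*

**Proof**

Query $A_{2k}$, and grow sequences of nodes starting from the empty sequence. Given a sequence of fewer than $k$ nodes, with terms $P$, extend it in all possible ways by a node $\langle t,b\rangle$ in which $t$ is a union of at most $k$ sets $D_{P,b}(Z)$ with $Z\in A_k$. Complete every sequence with each of the two defaults, and output a resulting list that agrees with $f$ on $A_{2k}$. By Lemma 4 and induction on $i$, the list $L$ is among those tested. By Property 1, the output is correct.

For given $P$ and $b$, the sets $D_{P,b}(Z)$ with $Z\in A_k$ can be computed in time $n^{O(k)}$ from the answers on $A_{k+1}\subseteq A_{2k}$. At most $2^{2k}$ of them are distinct, because $P$ and $L$ together have at most $2k$ non-default terms. After duplicates are discarded, each sequence has $2^{O(k^2)}$ extensions. There are thus $2^{O(k^3)}$ sequences, and each is extended and tested in time $2^{O(k^2)}n^{O(k)}$. □

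## 6 A Counterexample for Candidate Nodes

Nothing above depends on this section, which explains why we do not use the candidate nodes of [GLR97]. For $\langle t,b\rangle$ to be a candidate there, each variable of $t$ must have an assignment on which switching that variable from 1 to 0 changes $f$ from $b$ to $1-b$. Property 6 of that paper asserts that every node of an irredundant list is a candidate, and the algorithm searches only among lists of candidates.

Consider the 5-term list
$$\langle uy,0\rangle,\ \langle ux,1\rangle,\ \langle uz,0\rangle,\ \langle w,1\rangle,\ \langle y,0\rangle,\ \langle\emptyset,1\rangle .$$
Its function $f$ equals $\bar y\wedge(x\vee\bar z)$ when $u=1$, and $w\vee\bar y$ when $u=0$. So $f$ is non-decreasing in $w,x$ and non-increasing in $u,y,z$. Consequently, candidates with output 1 use only $w,x$, and candidates with output 0 use only $u,y,z$. Now take these four assignments, listed by the variables they set to **one**.

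| Variables set to 1 | $w,y$ | $u,x,z$ | $x,y$ | $u,w,z$ |
|---|---|---|---|---|
| Value of $f$ | 1 | 1 | 0 | 0 |

Each of the four agrees on $\{w,x\}$ with one of the opposite value. Each also agrees on $\{u,y,z\}$ with one of the opposite value. In a list of candidates, consider the first node, possibly the default, whose term is satisfied by any of the four. That node is reached by two of them with different values of $f$.

Hence no list of candidates computes $f$. Property 6 of [GLR97] is therefore false, and the algorithm given there has no output on this target. The theorem it was meant to establish is true, by Theorems 3 and 5.
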